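# A short proof of finite-time termination of the cutting-surface consensus algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Fu and Wu that the cutting-surface consensus algorithm for distributed robust convex programs terminates finitely with locally feasible solutions over time-varying unbalanced directed networks. Firstly, the inner projected gradient iteration is analyzed through one number, the radius of the smallest ball that contains all agents and is centered at a feasible point of low cost. A single recursion for this radius gives consensus and near-optimality together, uniformly over the subproblems. Secondly, a free coordinate of the epigraphic reformulation shows that the inner loop cannot stop prematurely. Finally, one separation inequality settles the outer loop. Neither limits of products of stochastic matrices nor convergence theorems for discretizations are needed, and the stepsizes need not be monotone or square summable.

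## I. Introduction

In distributed robust optimization, a network of agents minimizes a sum of private costs while each agent enforces a private constraint for every value of an uncertain parameter. Cutting-plane consensus methods [2] approach the feasible set from outside, so their iterates may all be infeasible. Fu and Wu [1] combined the right-hand side restriction of Mitsos [3] with a distributed projected gradient (DPG) iteration. Their main result [1, Theorem 3] states that the resulting algorithm stops after finitely many iterations, and that each agent then holds a locally feasible point satisfying consensus and zeroth-order stopping conditions.

The proof in [1] has two parts. For the inner loop it follows Mai and Abed [4], using limiting weights of products of stochastic matrices [5], convolution estimates, an augmented Lyapunov function and a lemma on almost monotone sequences. For the outer loop it excludes three kinds of infinite behavior in turn, using two auxiliary programs and a discretization theorem. We know of no other proof. The companion paper [6] studies a related algorithm, but assumes that its subproblems are solved exactly.

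Two lines of earlier work supply ideas for a shorter argument. The first is semi-infinite programming. The observation that cuts keep infeasible iterates apart goes back to Kelley [7] and to Blankenship and Falk [8]. It is used with restricted constraints in [1], [3], and with summable subproblem errors in [9]. The second is constrained consensus. The interior-ball error bound of Gubin, Polyak and Raik [10] was applied to networks in [11]. For problems without an objective, the largest distance of an agent from the feasible set, or from a feasible point, is used in [12], [13], and squared differences are summed along paths in [14]. Stepsizes that are not square summable are studied in [15] for fixed or balanced graphs.

The aim of this paper is *to prove the theorem of Fu and Wu from elementary facts, with one inequality for each loop.* The contributions are as follows.

1. Consensus and near-optimality of the DPG iteration are derived together from the recursion (13) for an enclosing radius. The center of the ball is chosen afresh in a sublevel set after each communication window.
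2. The inner loop is shown to stop neither too early nor too late, uniformly over all subproblems with small restriction parameters. The proof in [1] takes such uniformity for granted.
3. The outer loop is handled by the inequality (8), without reference to exact solutions of the subproblems.

Section II states the problem. Section III describes the algorithm and proves the theorem. Section IV shows that the conditions on the inner parameters cannot be dropped, and Section V concludes. The Appendix proves the recursion.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $P_\Omega$ is the projection onto a nonempty closed convex set $\Omega$. Two textbook facts are used. The map $P_\Omega$ is nonexpansive and satisfies $(w-P_\Omega w)^\top(P_\Omega w-v)\ge0$ for $v\in\Omega$. The relative interior $\operatorname{ri}X$ of a nonempty convex set is nonempty and contains the segment $[x,x')$ whenever $x\in\operatorname{ri}X$ and $x'\in X$ [16, Section 6].

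## II. Problem Statement

The agents $\mathcal V=\{1,\dots,m\}$, $m\ge2$, seek to solve

$$\min_{x\in X}\ F(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad G_i(x):=\max_{y\in Y_i}g_i(x,y)\le0,\quad i\in\mathcal V.\tag{DRCP}$$

The sets $X\subset\mathbb R^n$ and $Y_i$ are nonempty and compact, and $X$ is convex. The functions $f_i$ and $g_i$ are continuous, and convex in $x$. Hence each $G_i$ is continuous and convex. (Continuity of $f_i$ is used tacitly in [1], for instance in Corollary 1.) Write $\mathcal F_i=\{x\in X:G_i(x)\le0\}$, and let $x^*$ be a minimizer with value $F^*$.

At time $t$, agent $i$ gives weight $a_{ij}(t)\ge0$ to agent $j$. Its in-neighbors are $N_i(t)=\{j:a_{ij}(t)>0\}$.

**Assumption 1 (Slater Point).** Some $\hat x\in X$ has $G_i(\hat x)<0$ for all $i$.

**Assumption 2 (Network).** For all $i$ and $t$, $\sum_j a_{ij}(t)=1$ and $i\in N_i(t)$. Every positive weight is at least $\gamma\in(0,1)$. For some $S$, the union of any $S$ consecutive communication graphs is strongly connected.

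**Assumption 3 (Stepsizes).** $\alpha(t)>0$, $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$.

**Assumption 4 (Uniqueness).** The minimizer $x^*$ is unique.

These follow from the assumptions of [1], where $F$ is strictly convex and $\alpha$ is also nonincreasing and square summable.

A *walk from time $t$* is a sequence of agents $j_0,\dots,j_L$ with $j_\ell\in N_{j_{\ell+1}}(t+\ell)$ for $0\le\ell<L$. We fix $L$ such that

$$\text{from every time, every agent is joined to every agent by a walk of length }L.\tag{W}$$

The value $L=S(m-1)$ always works, since the set reached from an agent never shrinks and grows every $S$ steps until it is $\mathcal V$. If the union graph is the same for all windows and has diameter $D$, then $L=SD$ works. These are the two values used in [1], whose stopping rules rest on (W).

## III. Main Results

All algorithms in this section are those of [1].

### A. Approximation Problem and the DPG Iteration

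At outer iteration $k$, agent $i$ holds a restriction parameter $\epsilon_i^k>0$ and a finite set $Y_i^k\subset Y_i$. In the epigraphic variables $\theta=(x,u)$ of [5], its local set is

$$\Omega_i=\{(x,u)\in X\times\mathbb R^m:\ f_i(x)\le u_i,\ \ g_i(x,y)\le-\epsilon_i^k\ \ \forall y\in Y_i^k\}.$$

The *subproblem* is to minimize $c^\top\theta=\mathbf 1^\top u/m$ over $\bigcap_i\Omega_i$. The DPG iteration starts from $\theta_i(1)=0$ and reads

$$\theta_i(t+1)=P_{\Omega_i}\Big[\sum_j a_{ij}(t)\theta_j(t)-\alpha(t)c\Big].\tag{1}$$

Given $\sigma>0$, define

$$Q=\Big\{(x,u)\in\bigcap_i\Omega_i:\ \mathbf 1^\top u\le F^*+\sigma\Big\},\qquad R(t)=\min_{v\in Q}\max_i\|\theta_i(t)-v\|.\tag{2}$$

Note that the level in $Q$ refers to (DRCP), so it is the same for all subproblems.

**Theorem 1 (Uniform Decay of the Radius).** *Let Assumptions 1–3 hold and let $\sigma>0$. There are $\mu>0$ and a sequence $\eta(t)\to0$ such that every subproblem with $\max_i\epsilon_i^k\le\mu$ has $Q\ne\emptyset$ and $R(t)\le\eta(t)$ for all $t$. The sequence $\eta$ depends on the network only through $L$ and $\gamma$.*

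The proof is in the Appendix.

### B. Distributed Termination

Both loops stop by means of counters adapted from [17]. At each time, each agent passes or fails a local test. Starting from zero, it updates

$$e_i(t+1)=\begin{cases}e_i(t)+1&\text{if }i\text{ passes at time }t,\\0&\text{otherwise,}\end{cases}\qquad h_i(t+1)=1+\min_{j\in N_i(t)}\min\{h_j(t),e_j(t)\}.\tag{3}$$

Agent $i$ *signals* at time $t$ if $h_i(t)\ge L+1$. In [1] each of the three parts of a test has its own counter, and $e_i$ is their minimum.

**Lemma 1.** *(a) If all agents pass at times $s,\dots,s+L-1$, then all signal at time $s+L+1$.*

*(b) If $i$ signals at time $s+L+1$ and $j_0,\dots,j_L=i$ is a walk from time $s$, then $j_\ell$ passed at times $s,\dots,s+\ell-1$.*

*Proof.* In (a), induction on $\ell$ gives $h_j(s+\ell),e_j(s+\ell)\ge\ell$ for all $j$ and $0\le\ell\le L$. In (b), the same inequalities hold for $j=j_\ell$, by downward induction from $\ell=L$. ∎

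In the inner loop, nobody passes at time $1$. Agent $i$ passes at time $t\ge2$ if, for all $j\in N_i(t)$,

$$\|\theta_i(t)-\theta_j(t)\|\le\epsilon_1,\quad\|\theta_j(t)-\theta_j(t-1)\|\le\epsilon_2,\quad|f_j(\theta_j(t))-f_j(\theta_j(t-1))|\le\epsilon_3.\tag{4}$$

Here $f_j(\theta)$ may be read as $f_j(x)-u_j$ or as $f_j(x)$. Both are uniformly continuous on $X\times\mathbb R^m$.

A *run* of (1) ends at the first signal and returns the $x$-component $x_i^k$ of each $\theta_i(t)\in\Omega_i$. It *fails* if some $\Omega_i$ is empty or if no signal occurs by a prescribed time $T$.

**Proposition 1 (Inner Loop).** *Let Assumptions 1–3 hold, let $\sigma>0$, and take $\mu$ from Theorem 1. There is $\bar\epsilon>0$ such that, for all $\epsilon_1,\epsilon_2\in(0,\bar\epsilon]$ and $\epsilon_3>0$, there is $T_0$ with the following property. If $T\ge T_0$, every run with $\max_i\epsilon_i^k\le\mu$ succeeds, and all its outputs lie within $\sigma$ of one point $\bar x\in X$ with $F(\bar x)\le F^*+\sigma$.*

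*Proof.* Choose $t_0$ with $\eta(t)\le\sigma$ for $t\ge t_0$. Then choose $\bar\epsilon>0$ with $2m\bar\epsilon<\min_{t\le t_0}\alpha(t)$.

**1) The run does not stop too late.** Any two estimates at time $t$ are within $2\eta(t)$. For $t\ge2$ we have $\theta_i(t)\in\Omega_i$, so nonexpansiveness gives
$$\|\theta_i(t+1)-\theta_i(t)\|\le2\eta(t)+\|c\|\alpha(t).$$
By uniform continuity, (4) therefore holds for all agents from some time $s$ on, with $s$ independent of the subproblem. By Lemma 1(a), $T_0=s+L+1$ suffices.

**2) The run does not stop too early.** Suppose agent $i$ signals at time $t$. By Lemma 1(b), applied to the constant walk, it has passed at $L$ consecutive times. Hence some $\tau<t$ satisfies

$$\|\theta_i(\tau+1)-\theta_j(\tau)\|\le\epsilon_1+\epsilon_2\qquad\forall j\in N_i(\tau).\tag{5}$$

Indeed, for $L\ge2$ use passes at $\tau$ and $\tau+1$. For $L=1$, (W) makes all agents neighbors, and a pass at $\tau+1$ is enough.

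Take $i'\ne i$. The set $\Omega_i$ does not constrain $u_{i'}$, so the projection in (1) leaves this coordinate unchanged. Thus the $u_{i'}$-coordinate of $\theta_i(\tau+1)-\sum_j a_{ij}(\tau)\theta_j(\tau)$ equals $-\alpha(\tau)/m$. Now (5) gives $\alpha(\tau)\le2m\bar\epsilon$, whence $t>\tau>t_0$ and $R(t)\le\sigma$. A center $(\bar x,\bar u)\in Q$ attaining $R(t)$ has $F(\bar x)\le\mathbf 1^\top\bar u\le F^*+\sigma$. ∎

### C. The Cutting-Surface Consensus Algorithm

**Algorithm 1.** The input consists of $r>1$, numbers $\epsilon_i^0>0$ and finite, possibly empty, sets $Y_i^0\subset Y_i$. Each candidate $z_i^0$ is a placeholder $\infty$. Iteration $k=0,1,\dots$ performs one run, after which agent $i$ acts as follows. Data that are not mentioned stay unchanged.

- *Case I: the run fails.* Set $\epsilon_i^{k+1}=\epsilon_i^k/r$.
- *Case II: $G_i(x_i^k)>0$.* Set $Y_i^{k+1}=Y_i^k\cup\{y_i^k\}$, where $y_i^k$ maximizes $g_i(x_i^k,\cdot)$ over $Y_i$.
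- *Case III: $G_i(x_i^k)\le0$.* Set $z_i^{k+1}=x_i^k$ and $\epsilon_i^{k+1}=\epsilon_i^k/r$.

If some agent is in Case III, the counters (3) are restarted at time $0$. Agent $i$ now passes at time $t$ if, for all $j\in N_i(t)$,

$$\|z_i^{k+1}-z_j^{k+1}\|\le\epsilon_4,\quad\|z_j^{k+1}-z_j^k\|\le\epsilon_5,\quad|f_j(z_j^{k+1})-f_j(z_j^k)|\le\epsilon_6.\tag{6}$$

A comparison involving a placeholder fails. If there is a signal at time $L+1$, the algorithm terminates and returns the points $z_i^{k+1}$.

### D. Convergence Analysis

Let Assumptions 1–4 hold and fix $\epsilon_4,\epsilon_5,\epsilon_6>0$. By continuity, there is $\delta>0$ such that (6) holds whenever all candidates in it are within $\delta$ of $x^*$. Next, there is $\sigma>0$ such that, for $\bar x,x_1,\dots,x_m\in X$,

$$F(\bar x)\le F^*+\sigma,\quad\max_i\|x_i-\bar x\|\le\sigma,\quad\max_iG_i(x_i)\le\sigma\quad\Longrightarrow\quad\max_i\|x_i-x^*\|\le\delta.\tag{7}$$

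Otherwise, take counterexamples with $\sigma\to0$. Along a subsequence, $\bar x$ and all $x_i$ have a common limit. It is feasible, has cost at most $F^*$, and lies at distance at least $\delta$ from $x^*$, contrary to Assumption 4.

**Proposition 2 (Finite-Time Termination).** *Choose $\epsilon_1,\epsilon_2,\epsilon_3$ and $T$ as in Proposition 1 for this $\sigma$. Then Algorithm 1 terminates for every input.*

*Proof.* Suppose it does not.

**1) Restrictions and violations become small.** Fix $i$, and let $\epsilon_i^\infty$ be the limit of the nonincreasing sequence $\epsilon_i^k$. Suppose agent $i$ is in Case II at iterations $k<k'$. Then $y_i^k\in Y_i^{k'}$, so $g_i(x_i^{k'},y_i^k)\le-\epsilon_i^\infty$, that is,

$$G_i(x_i^k)+\epsilon_i^\infty\le g_i(x_i^k,y_i^k)-g_i(x_i^{k'},y_i^k).\tag{8}$$

Given $\zeta>0$, consider the Case II iterations at which the left side is at least $\zeta$. By uniform continuity of $g_i$, the mutual distances of their points $x_i^k$ are bounded away from zero. Since $X$ is compact, there are only finitely many such iterations.

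If $\epsilon_i^\infty>0$, the choice $\zeta=\epsilon_i^\infty$ shows that Case II occurs finitely often. This is impossible, as both other cases divide $\epsilon_i^k$ by $r$. Hence $\epsilon_i^k\to0$. The choice $\zeta=\sigma$ shows that $G_i(x_i^k)>\sigma$ occurs only finitely often.

**2) The test is passed.** By 1), Proposition 1 and (7), every sufficiently late run succeeds and has all its outputs within $\delta$ of $x^*$. Since Case I ceases while $\epsilon_i^k\to0$, each agent is in Case III infinitely often. So from some iteration on, all candidates are within $\delta$ of $x^*$. At the next occurrence of Case III, all agents pass (6) at all times, and Lemma 1(a) gives termination. This is a contradiction. ∎

**Proposition 3 (Local Feasibility and Tolerances).** *If Algorithm 1 terminates at iteration $k$, then for all $j,j'\in\mathcal V$,*

$$\begin{gathered}z_j^{k+1}\in\mathcal F_j,\qquad\|z_j^{k+1}-z_{j'}^{k+1}\|\le(m-1)\epsilon_4,\\ \|z_j^{k+1}-z_j^k\|\le\epsilon_5,\qquad|f_j(z_j^{k+1})-f_j(z_j^k)|\le\epsilon_6.\end{gathered}\tag{9}$$

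*Proof.* Let agent $i$ signal, and take a walk $j=j_0,\dots,j_L=i$ from time $0$. By Lemma 1(b), $j_{\ell+1}$ passed at time $\ell$, when $j_\ell$ was its in-neighbor. For $\ell=0$ this gives the last two inequalities and shows that $z_j^{k+1}$ is not a placeholder. It was therefore assigned in Case III and lies in $\mathcal F_j$.

Consecutive agents on the walk have candidates within $\epsilon_4$. As $j$ is arbitrary, the graph joining agents whose candidates are within $\epsilon_4$ is connected. Its diameter is at most $m-1$, which gives the remaining inequality. ∎

**Theorem 2 (Fu and Wu [1, Theorem 3]).** *Let Assumptions 1–4 hold and let $\epsilon_4,\epsilon_5,\epsilon_6>0$. There is $\bar\epsilon>0$ such that, for all $\epsilon_1,\epsilon_2\in(0,\bar\epsilon]$ and $\epsilon_3>0$, there is $T_0$ with the following property. For every $T\ge T_0$, all $\epsilon_i^0>0$, all finite or empty $Y_i^0\subset Y_i$ and every $r>1$, Algorithm 1 terminates after finitely many iterations. Its outputs are locally feasible and satisfy the consensus and zeroth-order conditions (9).*

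*Proof.* Combine Propositions 2 and 3. ∎

**Remark 1.** The requirements on the inner parameters are those of [1], with the quantifiers made explicit. There, the proof of Proposition 3 takes $\max\{\epsilon_1,\epsilon_2,\epsilon_3\}\ll\min\{\epsilon_4,\epsilon_5,\epsilon_6\}$, and $T$ is presumed so large that only infeasible subproblems exhaust it.

The factor $m-1$ in (9) appears because the counters compare only neighbors. Since $\epsilon_4$ is arbitrary, using $\epsilon_4/(m-1)$ in (6) yields the all-pairs criterion of [1] with tolerance $\epsilon_4$. The proof of Proposition 2 also applies unchanged if that criterion is checked directly.

## IV. Case Study

Some conditions on the inner parameters are necessary. If $T\le L$, every run fails. To see that the inner tolerances must depend on the outer ones, take
$$m=2,\quad a_{ij}=\tfrac12,\quad X=[-1,1],\quad f_1=(x-1)^2,\quad f_2=(x+1)^2,\quad g_i\equiv-1,\quad Y_i^0=\emptyset.$$
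No cut is ever added, so all runs are identical.

By symmetry, both agents always project a point $(0,w,w)$, and initially $w<1$. For $w<1$, its projection onto $\Omega_1$ is $(\xi,(1-\xi)^2,w)$, where $\xi=2\lambda(1-\xi)$ for a multiplier $\lambda>0$. Thus $0<\xi<1$, and the next value of $w$ is again below $1$.

Now fix any $\epsilon_1,\epsilon_2,\epsilon_3$ and $T$. Either all runs fail, or all return the same pair $\pm\xi$ with $\xi>0$. In the second case, Algorithm 1 never terminates if $\epsilon_4<2\xi$.

## V. Conclusion

Finite-time termination of the cutting-surface consensus algorithm has been reduced to the radius recursion (13) and the separation inequality (8). The argument also covers the stepsize $1/\sqrt t$, which is used in the experiments of [1] but is not square summable. As in [1], the stopping conditions do not certify a bound on the optimality gap.

## Appendix: Proof of Theorem 1

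**Step (i): A common interior ball.** We work in $E=\operatorname{aff}X\times\mathbb R^m$, which contains all estimates from time $2$ on. Put $H=\{(x,u)\in E:\mathbf 1^\top u\le F^*+\sigma\}$, so that $Q=H\cap\bigcap_i\Omega_i$.

By continuity we may take $\hat x\in\operatorname{ri}X$. A point $x^\circ\in[\hat x,x^*)$ close to $x^*$ (or $x^\circ=\hat x$ if $\hat x=x^*$) lies in $\operatorname{ri}X$ and has $G_i(x^\circ)<0$ for all $i$ and $F(x^\circ)<F^*+\sigma$. Choose $u_i^\circ>f_i(x^\circ)$ with $\mathbf 1^\top u^\circ<F^*+\sigma$, and let $q=(x^\circ,u^\circ)$.

These strict inequalities persist on a closed ball $B\subset X\times\mathbb R^m$ of $E$, with center $q$ and radius $\rho>0$. On $B$, all $G_i\le-\mu$ for some $\mu>0$. Hence, whenever $\max_i\epsilon_i^k\le\mu$,
$$B\subset Q\subset\{(x,u)\in H:\ x\in X,\ f_i(x)\le u_i\ \forall i\}.$$
The last set is bounded, so it lies within $K\rho$ of $q$ for a constant $K$ independent of the subproblem. In particular, $Q$ is nonempty and compact.

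The argument of [10] now gives, for $p\in E$,

$$p\text{ is within }d\text{ of each of }H,\Omega_1,\dots,\Omega_m\quad\Longrightarrow\quad\operatorname{dist}(p,Q)\le Kd.\tag{10}$$

This is clear for $d=0$. For $d>0$, put $w=(\rho p+dq)/(\rho+d)$. Each of the sets contains $B$ and a point $p'$ within $d$ of $p$, and $w$ is a convex combination of $p'$ and $q+\frac\rho d(p-p')\in B$. Thus $w\in Q$, and $\|p-w\|=\frac d\rho\|w-q\|\le Kd$.

**Step (ii): The recursion.** Write $\nu=c/\|c\|$, $\beta(t)=\|c\|\alpha(t)$ and $b(t)=\sum_{\ell=0}^{L-1}\beta(t+\ell)$. For $v\in Q$ and $\theta^+=\theta_i(t+1)$, the projection inequality reads
$$\sum_j a_{ij}(t)(\theta_j(t)-\theta^+)^\top(\theta^+-v)\ge\beta(t)\,\nu^\top(\theta^+-v).$$
Expanding squares, this is the same as

$$\|\theta^+-v\|^2\le\sum_j a_{ij}(t)\big[\|\theta_j(t)-v\|^2-\|\theta_j(t)-\theta^+\|^2\big]-2\beta(t)\,\nu^\top(\theta^+-v).\tag{11}$$

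Fix $t\ge2$ and an agent $i$. Let $v$ attain $R=R(t)$, and put $b=b(t)$, $p=\theta_i(t+L)$ and $\omega=\nu^\top(p-v)$.

Give each walk $j_0,\dots,j_L=i$ from time $t$ the weight $\prod_{\ell<L}a_{j_{\ell+1}j_\ell}(t+\ell)$. These weights sum to one, and each is at least $\gamma^L$. Let $\mathbb E$ denote the weighted average, and let $\xi_\ell=\theta_{j_\ell}(t+\ell)$. Applying (11) $L$ times gives
$$\|p-v\|^2\le\mathbb E\Big[\|\xi_0-v\|^2-\sum_{\ell<L}\|\xi_{\ell+1}-\xi_\ell\|^2-2\sum_{\ell<L}\beta(t+\ell)\,\nu^\top(\xi_{\ell+1}-v)\Big].$$

Let $\Delta$ be the largest value of $\|\xi_\ell-p\|$ over all these walks and all $\ell$. On a walk attaining $\Delta$, the first sum is at least $\Delta^2/L$ by the Cauchy–Schwarz inequality. On every walk, $\nu^\top(\xi_{\ell+1}-v)\ge\omega-\Delta$. Therefore

$$\|p-v\|^2\le R^2-\frac{\gamma^L}{L}\Delta^2-2b(\omega-\Delta).\tag{12}$$

It remains to see that the disagreement $\Delta$ and the cost excess $\omega$ cannot both be small compared with $R$. Put $d=\max\{\Delta,\omega\}$. By (W), every $\theta_j(t)\in\Omega_j$ is within $\Delta$ of $p$. Also $p-d\nu\in H$, since $v\in H$. By (10), some point of $Q$ is within $Kd$ of $p$. Using it as a center in (2) gives
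$$R\le(K+1)d.$$

Moreover, $\omega\ge d-(K+3)\Delta$. This is clear if $d=\omega$, and if $d=\Delta$ it follows from $-\omega\le\|p-v\|\le\Delta+R\le(K+2)\Delta$.

With $\kappa=1/(K+1)$, we conclude that $\omega-\Delta\ge\kappa R-(K+4)\Delta$. Insert this in (12) and use
$$2(K+4)b\Delta-\frac{\gamma^L}{L}\Delta^2\le Cb^2,\qquad C=L\gamma^{-L}(K+4)^2.$$
Since $i$ is arbitrary and $v$ does not depend on $i$,

$$R(t+L)^2\le R(t)^2-2\kappa\,b(t)R(t)+C\,b(t)^2.\tag{13}$$

**Step (iii): Uniform decay.** Given $\zeta>0$, choose $t_1\ge2$ with $Cb(t)\le\kappa\zeta$ for all $t\ge t_1$. Treating $R(t)<\zeta$ and $R(t)\ge\zeta$ separately in (13), we obtain
$$R(t+L)^2\le\max\{2\zeta^2,\ R(t)^2-\kappa\zeta\,b(t)\},\qquad t\ge t_1.$$
Nonexpansiveness gives $R(t)\le\max_i\|\theta_i(t)-q\|\le\|q\|+\sum_{s<t}\beta(s)$. Let $M$ be this bound at time $t_1+L$. Iterating in steps of $L$ yields
$$R(t)^2\le\max\Big\{2\zeta^2,\ M^2-\kappa\zeta\sum_{s=t_1+L}^{t-1}\beta(s)\Big\},\qquad t\ge t_1+L.$$

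These bounds hold for all subproblems with $\max_i\epsilon_i^k\le\mu$ and all networks with the given $L$ and $\gamma$. Let $\eta(t)$ be the supremum of $R(t)$ over them. Since $\sum_s\beta(s)=\infty$, we have $\limsup_t\eta(t)\le\sqrt2\,\zeta$. As $\zeta$ is arbitrary, $\eta(t)\to0$. ∎

**Remark 2.** Convergence of (1) for a fixed subproblem [1, Theorem 1] was not needed, but it follows from the same estimates. Suppose the subproblem has a Slater point and $\sum_t\alpha(t)^2<\infty$. The proof above applies with its Slater point, minimizer and optimal value in place of $\hat x$, $x^*$ and $F^*$. As $\sigma$ is arbitrary, the estimates are bounded, agree asymptotically and have an optimal cluster point $v$.

Take $\sigma$ so large that $H$ contains all estimates from time $2$ on. Then (10) holds with $d=\Delta$, so $\omega\ge-K\Delta$ for this $v$. With $V(t)=\max_j\|\theta_j(t)-v\|$ in place of $R$, (12) gives $V(t+L)^2\le V(t)^2+Cb(t)^2$. Since also $V(t+1)\le V(t)+\beta(t)$, $\liminf_tV(t)=0$ and $\sum_tb(t)^2<\infty$, we obtain $V(t)\to0$.

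## References

[1] J. Fu and X. Wu, "A cutting-surface consensus approach for distributed robust optimization of multi-agent systems," arXiv:2309.03519. Numbering refers to the version whose Section III is titled "Main results."

[2] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] A. Mitsos, "Global optimization of semi-infinite programs via restriction of the right-hand side," *Optimization*, vol. 60, 2011.

[4] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," *Automatica*, vol. 102, 2019.

[5] P. Xie, K. You, R. Tempo, S. Song, and C. Wu, "Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs," *IEEE Trans. Autom. Control*, vol. 63, 2018.

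[6] X. Wu and J. Fu, "Distributed robust optimization for multi-agent systems with guaranteed finite-time convergence," arXiv:2309.01201.

[7] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[8] J. W. Blankenship and J. E. Falk, "Infinitely constrained optimization problems," *J. Optim. Theory Appl.*, vol. 19, 1976.

[9] J. Schmid and M. Poursanidis, "Approximate solutions of convex semi-infinite optimization problems in finitely many iterations," arXiv:2105.08417.

[10] L. G. Gubin, B. T. Polyak, and E. V. Raik, "The method of projections for finding the common point of convex sets," *USSR Comput. Math. Math. Phys.*, vol. 7, 1967.

[11] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[12] Y. Lou, G. Shi, K. H. Johansson, and Y. Hong, "An approximate projected consensus algorithm for computing intersection of convex sets," arXiv:1205.5927.

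[13] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," arXiv:1703.05233.

[14] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585.

[15] P. Wang and W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes," arXiv:1602.00048.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[17] P. Xie, K. You, and C. Wu, "How to stop consensus algorithms, locally?" in *Proc. IEEE Conf. Decision and Control*, 2017.
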